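# On the Power of Unmasking Order: A Tight log\* Bound for Masked Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A masked diffusion model (MDM) can choose where to write next, whereas a chain of thought (CoT) cannot. We ask what this choice is worth when both models write $O(\log N)$ symbols on inputs of length $N$ and neither may overwrite them. With finite-precision transformers, every fixed order stays in $\mathsf{AC}^0$. We show that a chosen order leaves $\mathsf{AC}^0$, even at one symbol per step, and we determine by how much. An MDM with polynomial output space can simulate any such computation in $O(\log^* N)$ denoising steps, and it sometimes needs $\Omega(\log^* N)$. We give matching bounds for every smaller budget of steps and symbols as well. The lower bounds are unconditional. They follow from a new size–depth tradeoff for following a chain in the Boolean lattice.

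## 1 Introduction

MDMs differ from autoregressive language models in several ways. They write many symbols at once, some can revise what they wrote, and they can decide which position to fill next. The last ability matters empirically (Kim et al., 2025), but its effect on expressivity is hard to separate from the other two.

Svete and Sabharwal (2025) formalize this decision with a *planner*. They show that MDMs with $\log N$ steps solve problems that CoT with $\log N$ steps cannot. Their MDM writes $N$ symbols, however, and the CoT writes only $\log N$. Yang et al. (2025) remove parallel writing from the comparison and find that left-to-right generation can simulate any order within a constant factor of the context length. That length includes the input, so the simulation has room for $\Omega(N)$ symbols. Neither result says what order contributes when the number of *written* symbols is held fixed. (Appendix A discusses related work.)

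A logarithmic budget is a natural place to ask. With $O(\log N)$ symbols, CoT stays in $\mathsf{AC}^0$: a circuit can guess the final text and check all steps at once (Li et al., 2024). This argument fails for a planner, because the final text does not record the order in which it was written. There are $N^{\Theta(\log\log N)}$ possible orders, too many to guess. We show that no other argument can take its place.

> **Takeaway 1** (Cor. 3.5). A planner takes a model outside $\mathsf{AC}^0$ with only $O(\log N)$ symbols, written one at a time and never revised.

The lost order can nevertheless be recovered in very few parallel rounds.

> **Takeaway 2** (Thm. 3.1, Cor. 3.4). Simulating $T$ write-once steps on $\Theta(\log N)$ cells takes $\Theta(\log^* T)$ steps with polynomial output space, in the worst case.

| How $O(\log N)$ cells are written | Steps needed with polynomial output space |
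|---|---|
| Once each, in a fixed order | $\Theta(1)$ (Li et al., 2024) |
| Once each, in a chosen order | $\Theta(\log^* N)$ (**this paper**) |
| With repeated resampling | $\Omega(\log N/\log\log N)$ (parity, see §4) |

## 2 Preliminaries

Logarithms have base 2. We write $\log^{(j)}$ for the $j$-fold logarithm, and $\log^* x$ for the least $j\ge0$ with $\log^{(j)}x\le1$.

### 2.1 Transformers and circuits

We use the transformers of Svete and Sabharwal (2025). These are logspace-uniform families with a finite vocabulary, constantly many layers, finite precision, width $O(\log N)$, and logspace-computable positional encodings.

Circuits have unbounded fan-in AND and OR gates, and negations are free. Their **size** counts gates and wires. We rely on the following result.

**Fact 2.1** (Li et al., 2024; London and Kanade, 2025). *One forward pass on $\mathrm{poly}(N)$ positions is computed by logspace-uniform circuits of constant depth and polynomial size.*

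### 2.2 Masked diffusion language models

An MDM appends $P$ masked **cells** to its input. At each of $T$ steps, a planner selects cells and a predictor writes their symbols. Both are deterministic transformers that see the current string. After the last step, the last cell holds the answer.

The resulting class of languages is $\mathtt{MDM}[T,P]$. If the planner selects only masked cells, the model is **write-once** and the class is $\mathtt{sMDM}[T,P]$. A write-once model that selects nothing never moves again, so we may assume $T\le P$. Resource bounds are logspace-computable functions of $1^N$.

A decoder has a **fixed order** if each cell is written at most once, at a step that depends only on $N$. This includes CoT and parallel CoT. We allow such decoders causal or bidirectional attention, and polynomially many padding positions that are never written.

Fact 2.1 has two standard consequences.

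- **(C1)** An MDM with $T$ steps and polynomially many cells has circuits of depth $O(T)$ and size $T\cdot\mathrm{poly}(N)$.
- **(C2)** A fixed-order decoder that writes $P\le\mathrm{poly}(N)$ symbols has circuits of constant depth and size $2^{O(P)}\mathrm{poly}(N)$. The circuit takes an OR over final strings and checks all steps in parallel.

### 2.3 Chain problems

A **table** is a function $\mathrm{Next}\colon2^{[p]}\to2^{[p]}$, listed in $p2^p$ bits. It says which facts can be derived when the set of known facts is exactly $S$.

- $\mathrm{Chain}_{p,T}$ starts from $S=\emptyset$ and applies $S\leftarrow S\cup\mathrm{Next}(S)$ a total of $T$ times.
- $\mathrm{Single}_p$ starts from $S=\emptyset$ and repeatedly adds the least element of $\mathrm{Next}(S)\setminus S$, until there is none.

Both accept if the final set is $[p]$. For $p=p(N)$ with $p2^p\le N$, they define languages by reading the table from the first $p2^p$ input bits.

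## 3 Theoretical results

Proofs are in Appendix C.

**Notation.** For $T\le P=O(\log N)$, let
$$D(T,P)=\max\Big\{1,\ \log^*T-\log^*\frac{\log N}{P}\Big\}.$$

### 3.1 Write-once reasoning can be compressed to log\* steps

**Theorem 3.1** (Compression). *For $T\le P=O(\log N)$,*
$$\mathtt{sMDM}[T,P]\subseteq\mathtt{sMDM}[O(D(T,P)),\mathrm{poly}(N)].$$
*The simulating model has a fixed order.*

Consider a part of a run that unmasks $P/r$ cells, and suppose its first and last states are known. To cut it into $2^r$ pieces, we only have to say in which piece each cell is written. There are $(2^r)^{P/r}=2^P$ ways to do so, few enough to try in parallel. One round of guessing therefore reduces parts of relative length $1/r$ to parts of relative length $1/2^r$. After about $\log^*T$ rounds, only single steps remain.

### 3.2 The iterated logarithm is necessary

A planner solves the chain problems by storing $S$ as the set of unmasked cells.

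**Proposition 3.2.** *For $T\le p$, we have $\mathrm{Chain}_{p,T}\in\mathtt{sMDM}[T+1,p+T+1]$. Also, $\mathrm{Single}_p\in\mathtt{sMDM}[p+1,p+1]$, with at most one cell written per step.*

Our main technical result is that shallow circuits cannot solve them.

**Theorem 3.3** (Size–depth tradeoff). *There is an absolute constant $c$ such that, for all $1\le T\le p$, every circuit of size $s$ and depth $d$ for $\mathrm{Chain}_{p,T}$ satisfies*
$$2d+\log^*\frac{\log s}{p}\ \ge\ \log^*T-c .$$
*The same inequality, with $T=p$, holds for $\mathrm{Single}_{2p}$.*

The proof plants a random chain among decoy links and counts the planted links on which each gate depends. An input depends on at most one, and the output depends on all of them. Take $s=2^{O(p)}$. We show that a gate is unlikely to depend on more than a $1/x$ fraction of the links unless one of its inputs already depends on a $1/2^{2^{O(x)}}$ fraction. Each layer thus removes about two levels from a tower of exponentials.

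**Corollary 3.4** (Tightness). *Let $2\le T\le P=O(\log N)$ with $P\ge3$. Some language in $\mathtt{sMDM}[T,P]$ requires $\Omega(D(T,P))$ steps of every MDM with polynomial output space, even with resampling. Moreover,*
$$\mathtt{sMDM}[T,P]\subseteq\mathsf{AC}^0\iff D(T,P)=O(1).$$

With $\Theta(\log N)$ cells, any unbounded number of steps therefore leaves $\mathsf{AC}^0$. With no limit on steps, the class stays in $\mathsf{AC}^0$ exactly when $P=O(\log N/\log^{(j)}N)$ for some constant $j$.

### 3.3 A separation between chosen and fixed orders

**Corollary 3.5.** *Some language outside $\mathsf{AC}^0$ is recognized by a write-once MDM with $O(\log N)$ cells that writes at most one symbol per step. Every fixed-order decoder for it writes $\Omega(\log N\cdot\log^{(j)}N)$ symbols, for a constant $j$ that depends on the decoder.*

In particular, no constant-factor increase in the number of written symbols lets a fixed order replace a planner.

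## 4 Discussion

**Where the information is stored.** The predictor in Proposition 3.2 writes the same symbol in every cell except the answer. All intermediate results are carried by the mask pattern. Hardness also needs tables for which order matters. If $\mathrm{Next}$ is monotone, the completed walk ends at the intersection of all $S$ with $\mathrm{Next}(S)\subseteq S$, and this set is computable in $\mathsf{AC}^0$.

**Resampling.** Theorem 3.1 fails if cells can be overwritten. An MDM can then keep a counter and one more bit in $O(\log N)$ cells, and compute parity in $O(N)$ steps. Parity needs depth $\Omega(\log N/\log\log N)$ at polynomial size (Håstad, 1986). The three rows of the table in §1 are therefore strictly different.

**Scope.** The separation is asymptotic, and $\log^*N$ is tiny at practical lengths. For short scratchpads, the results say that a planner adds provable but very little depth. They do not bound its benefit for learning or for long outputs. The lower bound also depends on finite precision, since it does not cover threshold gates.

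## 5 Conclusion

With a logarithmic write-once scratchpad, choosing the unmasking order adds expressivity that no fixed order has, without help from parallel writing or revision. Measured in denoising steps with polynomial output space, the addition is $\Theta(\log^*N)$.

## A Related work

**MDM expressivity.** The model and the classes $\mathtt{MDM}$ and $\mathtt{sMDM}$ come from Svete and Sabharwal (2025). Corollary 3.5 is consistent with the simulation of Yang et al. (2025), because their budget includes the input. Jiang et al. (2025) and Zhang et al. (2026) separate models with and without revision on sampling tasks. Our separation is for recognition, between two models that both lack revision.

**Following paths in small depth.** For paths of length $k$ in unrestricted graphs, depth lower bounds began with Ajtai (1989). They were improved by Beame et al. (1998), Rossman (2014, 2024) and Chen et al. (2016). For small $k$, the optimal depth at polynomial size is $\Theta(\log k)$. Theorem 3.1 shows that this bound does not carry over to increasing paths in the Boolean lattice. Such paths appear in write-once memory codes (Rivest and Shamir, 1982) and in quantum dynamic programming (Ambainis et al., 2019). We know of no earlier determination of their circuit depth.

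**Techniques.** The upper bound refines the recursion of Savitch (1970). The lower bound builds on Rossman's pathset method (2014, 2024). From it we take the planted path over sparse noise, the use of the switching lemma to show that few subpaths are pivotal (Lemma C.2), and the idea of examining sub-ORs of a gate.

In that work the vertices of the planted path are independent, so each component of a subpath gives a fixed gain in the probability bound. The vertices of a lattice chain are strongly dependent, and the gain depends on the lengths of the gaps between components. Lemmas C.3–C.5 provide the new accounting that this requires.

## B Theoretical gadgets

The first lemma combines attention patterns from Li et al. (2024) and Svete and Sabharwal (2025).

**Lemma B.1** (Lookup). *Suppose each position stores a query, a key and a value, each of $O(\log N)$ bits, and every query equals some key. Constantly many layers can give each position the bitwise OR of the values whose keys equal its query. Constantly many layers can also evaluate, at every position, a uniform constant-depth circuit with $O(\log N)$ gates.*

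*Proof.* Li et al. (2024, Lemma E.3) encode bit strings as query and key vectors whose exponentiated rounded score is 1 for equal strings and 0 otherwise. The rounded softmax denominator then lies between 1 and the largest representable number $B$. Since $1/B$ exceeds the smallest positive representable number, every match receives positive weight.

A rounded sum of nonnegative representable terms is positive exactly when one of the terms is. Feed-forward layers can test positivity, which gives the OR. The same test applied to sums of local bits implements OR gates, and negation is affine. ∎

Positions that do not need a lookup query their own key.

**Lemma B.2** (Håstad, 1986). *Leave each variable free independently with probability $\delta$, and set the others uniformly at random. A circuit of depth $d$ with $M$ gates then has a decision tree of depth at most $\ell$, except with probability $M(10\ell\delta^{1/d})^\ell$.*

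This is the usual iteration of the switching lemma, with $d$ restrictions of rate $\delta^{1/d}$ applied to CNFs and DNFs of width $\ell$.

## C Proofs

### C.1 Proof of Theorem 3.1

For states $y,z$ of the $P$ cells, write $y\sqsubseteq z$ if $z$ agrees with $y$ on the unmasked cells of $y$. Let $|z-y|$ be the number of newly unmasked cells.

A **segment** is a triple $(y,z,t)$ with $y\sqsubseteq z$ and $1\le t\le T$. There are $\mathrm{poly}(N)$ segments. A segment is **valid** if, on the given input, the model moves from $y$ to $z$ in $t$ steps. Its **weight** is
$$|z-y|/P+t/T\le2 .$$
Weights add when segments are concatenated.

Put $\rho=\max\{1,\lfloor(\log N)/P\rfloor\}$, $r_0=1$ and $r_{j+1}=2^{\rho r_j}$. Call a segment **$j$-short** if $t=1$ or its weight is at most $2/r_j$. Every segment is $0$-short.

Let $J$ be the least index with $r_J>T$. Since $\log^*r_j\ge j+\log^*\rho$ for $j\ge1$, we have $J=O(D(T,P))$. A $J$-short segment has $t=1$, so its validity is in $\mathsf{AC}^0$ by Fact 2.1.

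Now take a valid $j$-short segment with $t\ge2$. Cut its run into pieces by repeatedly removing the longest $(j+1)$-short prefix. Any two consecutive pieces have total weight greater than $2/r_{j+1}$. Hence there are fewer than $2r_{j+1}\le4^{\rho r_j}$ pieces.

A subdivision is determined by assigning each new cell and each step to a piece. Because $T\le P$, there are $|z-y|+t\le2P/r_j$ items to assign. The number of candidate subdivisions is therefore at most
$$(4^{\rho r_j})^{2P/r_j}=2^{4\rho P}=\mathrm{poly}(N).$$

Conversely, any subdivision into valid pieces proves validity. So the validity of a $j$-short segment is a polynomial-size OR of ANDs of the validities of $(j+1)$-short segments.

Use one gate for each segment and each $j$, and finish with an OR over accepting final states. The circuit has polynomial size and depth $2J+O(1)$. Segments and subdivisions have descriptions of $O(\log N)$ bits that can be checked in logspace, so the circuit is uniform.

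It remains to evaluate this circuit with an MDM, in the manner of London and Kanade (2025). Allocate a cell to each gate and each wire, with the output gate last. Positional encodings give gate types, wire endpoints and negations. Each step uses two lookups:

1. Each wire reads the symbol at its source.
2. Each gate learns whether any of its wires has a masked source, carries 0, or carries 1.

The planner selects the masked gates with no masked source, and the predictor writes their values. Each gate is written at a step determined by its height alone. The order is thus fixed, and $O(J)$ steps suffice. ∎

### C.2 Proof of Proposition 3.2

For $\mathrm{Chain}_{p,T}$, use $p$ fact cells, $T$ clock cells and one answer cell. The positional encoding of a cell contains its one-hot index. That of table entry $(S',i)$ contains the indicator vector of $S'$ and the one-hot vector of $i$. All of these have $O(\log N)$ bits.

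In a first lookup, all keys and queries agree. The value is the one-hot index at unmasked cells and zero elsewhere. Every position learns which cells are unmasked, and in particular the set $S$ of unmasked fact cells.

In a second lookup, every position queries $S$. Entry $(S',i)$ has key $S'$, and its value is its input bit times the one-hot vector of $i$. All other positions have value zero. Every position learns $\mathrm{Next}(S)$.

If a clock cell is still masked, the planner selects the first such cell and the fact cells in $\mathrm{Next}(S)\setminus S$. Otherwise it selects the answer cell, if that is masked. The predictor writes 1 everywhere except in the answer cell, which receives the truth value of $S=[p]$. These are constant-depth computations with $O(\log N)$ gates.

For $\mathrm{Single}_p$, omit the clock. Select the least element of $\mathrm{Next}(S)\setminus S$, or the masked answer cell if there is none. ∎

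### C.3 Proof of Theorem 3.3

We may assume that $T$ and $p$ are large, $d\le\log^*p$, and $\log s\le p\log p$. Otherwise the claim holds for a suitable $c$. Increasing $s$ to $2^p$ does not change the claim, so we also assume $s\ge2^p$. Set
$$k=\min\{T,\lfloor\tfrac12\log\log p\rfloor\},\qquad b=\lfloor p/k\rfloor .$$
Then $\log^*k\ge\log^*T-O(1)$ and $kb\ge p/2$. All $o(\cdot)$ terms refer to $p\to\infty$ and are uniform in the other parameters.

#### The planted chain

A **link** is a pair $(S,S')$ with $S\subset S'\subseteq[kb]$, $|S|=(t-1)b$ and $|S'|=tb$ for some $t\in[k]$. There are at most $4^p$ links.

A **chain** $Q=(e_1,\dots,e_k)$ consists of links $e_t=(S_{t-1},S_t)$ with $S_0=\emptyset$ and $S_k=[kb]$. For $z\subseteq[k]$, write $Q_z=\{e_t:t\in z\}$. If $\Gamma$ is a set of links, call $(\Gamma,Q)$ **clean** when no link of $\Gamma$ starts at any of $S_0,\dots,S_{k-1}$.

**Proposition C.1.** *Let $C$ be a circuit whose input is a set of links. Suppose it has depth $d\le\log p$ and size at most $s$, where $p\le\log s\le4p\log p$. Suppose also that for every clean $(\Gamma,Q)$,*
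$$C(\Gamma\cup Q_z)=1\iff z=[k].$$
*Then $\log^*k\le2d+\log^*\frac{\log s}{p}+O(1)$.*

*Proof of Theorem 3.3 from Proposition C.1.* A set $Z$ of links defines a table
$$\mathrm{Next}_Z(S)=\bigcup\{S':(S,S')\in Z\},$$
where we replace the target $[kb]$ by $[p]$. Each table bit is an OR of link variables.

If $(\Gamma,Q)$ is clean and $Z=\Gamma\cup Q_z$, the walk follows $Q$ until its first missing link and then stops. Composing a circuit for $\mathrm{Chain}_{p,T}$ with these ORs therefore gives a circuit as in Proposition C.1. Its depth is at most $d+1$ and its size at most $s^4$, which changes the bound by $O(1)$.

For $\mathrm{Single}_{2p}$, view a state as a pair $(X,Y)$ of subsets of $[p]$, with the elements of the first copy ordered before those of the second. Use the table
$$(X,Y)\mapsto(\mathrm{Next}_Z(Y),X).$$
On a clean instance, the walk stops at $(S_{t-1},S_{t-1})$ if $e_t$ is missing. Otherwise it first reaches $(S_t,S_{t-1})$, reading $[p]$ for $S_k$. It then reaches $(S_t,S_t)$, since no link starts at any intermediate value of $Y$. So Proposition C.1 applies again. ∎

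We now prove Proposition C.1. Put
$$\ell=\lceil p^{2/3}\rceil,\qquad\delta=2^{-\ell},\qquad\theta=(1-\delta)/2 .$$
Let $a$ be the least integer with $\theta^a\le(4k)^{-b-1}$, and put $\pi=\theta^a$. Then
$$\frac{(4k)^{-b}}{12k}\le\pi\le\frac{(4k)^{-b}}{4k}.\tag{1}$$

Let $Q$ be a uniformly random chain. Independently, let $\Gamma$ contain each link independently with probability $\pi$. At most $\binom{kb}{b}\le(4k)^b$ links start at any set, so $(\Gamma,Q)$ is clean with probability at least $3/4$.

For a Boolean function $h$ of sets of links, define $h^*(z)=h(\Gamma\cup Q_z)$. We regard $h^*$ as a function on $\{0,1\}^k$. For any such function $f$, let $\mathrm{Rel}(f)\subseteq[k]$ be the set of variables on which it depends.

#### Few sets of links are pivotal

Let $X,Y$ be disjoint sets of links. Call $Y$ **pivotal** for $(h,\Gamma,X)$ if the function $Z\mapsto h(\Gamma\cup Z)$, on subsets of $X\cup Y$, depends on every link of $Y$. A pivotal set is disjoint from $\Gamma$.

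**Lemma C.2.** *Let $h$ have a circuit of size at most $s$ and depth at most $d$. Except with probability $2^{-p^{5/4}}$ over $\Gamma$, the following holds for all $|X|\le k$ and $1\le j\le k$: at most $(2^{3\ell}/\pi)^j$ sets of size $j$ are pivotal for $(h,\Gamma,X)$.*

*Proof.* Replace each link variable by an AND of $a$ new bits, and restrict these bits as in Lemma B.2. Let $\Gamma$ be the set of links whose bits are all set to 1. It has the required distribution. Let $R$ be the set of links with a free bit and no bit set to 0. Given $\Gamma$, the links outside $\Gamma$ lie in $R$ independently, each with probability at least $\delta\theta^{a-1}\ge\delta\pi$.

Say that the restriction *fails* if, for some $|X'|\le k$, the restricted function $Z\mapsto h(X'\cup Z)$ has no decision tree of depth at most $\ell$. By Lemma B.2, failure has probability at most
$$2^{O(kp)}\,s\,\big(10\ell\,2^{-\ell/(d+1)}\big)^\ell\le4^{-kp}\,2^{-p^{5/4}} .$$
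By Markov's inequality, $\Pr[\text{failure}\mid\Gamma]\le4^{-kp}$ except with probability $2^{-p^{5/4}}$. Fix such a $\Gamma$, and fix $X$ and $j$.

Suppose the restriction does not fail, $Y\subseteq R$ is pivotal, and $e\in Y$. There are $X'\subseteq X$ and $Y'\subseteq Y\setminus\{e\}$ such that adding $e$ changes $h(\Gamma\cup X'\cup Y')$. The tree for $X'$ must therefore query a bit of $e$. The trees for all $X'\subseteq X$ together query at most $2^{k+\ell}$ links. So $R$ contains at most $2^{(k+\ell)j}$ pivotal sets of size $j$. If the restriction fails, it contains at most $4^{kp}$.

Let $\nu$ be the total number of pivotal sets of size $j$. Taking expectations given $\Gamma$ yields
$$\nu(\delta\pi)^j\le2^{(k+\ell)j}+1\le2^{2\ell j},$$
which is the claim. ∎

#### Exposing the chain in stages

A **gap** of $V\subseteq[k]$ is a maximal interval of $[k]\setminus V$. For $t\notin V$, let $\mathrm{len}_V(t)$ be the length of its gap. Define
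$$\Psi(V)=\sum_{t\notin V}\log\mathrm{len}_V(t).$$

An **exposure** is a sequence $(V_j,U_j)_{j=1}^r$ of pairs of subsets of $[k]$, where $U_j$ is nonempty and disjoint from $V_j$, and $V_j\cup U_j\subseteq V_{j+1}$ for $j<r$. Thus $r\le\sum_j|U_j|\le k$. Its **value** is
$$\mathrm{val}=\sum_{j=1}^r\big(\Psi(V_j)-\Psi(V_j\cup U_j)-|U_j|\log(4k)\big).$$
Functions $\eta_1,\dots,\eta_r$ on $\{0,1\}^k$ **match** the exposure if $\mathrm{Rel}(\eta_j)\setminus V_j=U_j$ for all $j$.

**Lemma C.3.** *Fix an exposure and circuits $h_1,\dots,h_r$ of size at most $s$ and depth at most $d$. Then $h_1^*,\dots,h_r^*$ match it with probability at most*
$$2^{-b\cdot\mathrm{val}+o(p)}+k2^{-p^{5/4}}.$$

*Proof.* The links $Q_V$ determine which elements are added during each gap of $V$. The number of chains that agree with them is therefore
$$M(V)=\prod_{\text{gaps }G}\frac{(|G|b)!}{(b!)^{|G|}} .$$
The expansion of $(1+\dots+1)^{gb}=g^{gb}$ has at most $(p+1)^g$ multinomial coefficients, and the balanced one is the largest. Hence
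$$(p+1)^{-k}\,2^{b\Psi(V)}\le M(V)\le2^{b\Psi(V)}.\tag{2}$$

Fix $\Gamma$ satisfying the conclusion of Lemma C.2 for every $h_j$. Let $E_j$ be the event that $Q_{U_j}$ is pivotal for $(h_j,\Gamma,Q_{V_j})$. Matching implies $E_j$, because setting the variables outside $V_j\cup U_j$ to 0 then leaves $h_j^*$ unchanged.

The events $E_1,\dots,E_{j-1}$ are determined by $Q_{V_j}$. Given $Q_{V_j}$, each possible value of $Q_{U_j}$ has probability $M(V_j\cup U_j)/M(V_j)$. By (1), (2) and Lemma C.2,
$$\Pr[E_j\mid Q_{V_j}]\le\big(12k\,2^{3\ell}(4k)^b\big)^{|U_j|}\,(p+1)^k\,2^{-b(\Psi(V_j)-\Psi(V_j\cup U_j))}.$$
Multiplying over $j$ proves the lemma, since $(12k\,2^{3\ell})^k(p+1)^{k^2}=2^{o(p)}$. ∎

#### A large increase in dependence yields an exposure of high value

Let $K=6\lceil(\log s)/p\rceil$, so that $bKk\ge3\log s$. For an integer $x\ge2$, define
$$u=2^{4(K+1)x},\qquad v=2^{u^2},\qquad x^+=v^2 .$$

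**Lemma C.4.** *Let $\tau_1,\dots,\tau_m$ be Boolean functions on $\{0,1\}^k$. Put $f_0=0$ and $f_i=\tau_1\vee\dots\vee\tau_i$. Suppose that $|\mathrm{Rel}(\tau_i)|\le k/x^+$ for all $i$, and that $|\mathrm{Rel}(f_m)|>k/x$. Then there are indices $0=i_0<i_1<\dots<i_r\le m$ such that the functions*
$$\eta_j=f_{i_{j-1}}\vee\tau_{i_j}\qquad(1\le j\le r)$$
*match an exposure of value at least $Kk$.*

*Proof.* Some $\tau_i$ is nonconstant, so $k\ge v^2$. Let $A_i=\bigcup_{i'\le i}\mathrm{Rel}(f_{i'})$. For $i<i'$,
$$A_{i'}\setminus A_{i'-1}\ \subseteq\ \mathrm{Rel}(f_i\vee\tau_{i'})\ \subseteq\ A_i\cup\mathrm{Rel}(\tau_{i'}).\tag{3}$$
The second inclusion is immediate. For the first, take $t\in A_{i'}\setminus A_{i'-1}$ and two inputs, differing only at $t$, on which $f_{i'}$ differs. The function $f_{i'-1}$ agrees on them, so it is 0 on both. Hence $f_i$ is 0 on both, and $\tau_{i'}$ differs on them.

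*Construction.* Call a gap **long** if its length is at least $k/u$. If all gaps of $V$ are long, its **margin** consists of the first and last $\lceil k/v\rceil$ points of each gap. There are at most $u$ gaps, so the margin has at most $4uk/v$ points. A point outside both $V$ and its margin is **deep** for $V$.

Start with $V_1=\emptyset$. We maintain that all gaps of $V_j$ are long and that $A_{i_{j-1}}\subseteq V_j$. If $A_m$ has no deep point for $V_j$, stop and put $r=j-1$. Otherwise:

1. Let $i_j$ be the least index such that $A_{i_j}$ has a deep point. Then $i_j>i_{j-1}$.
2. Put $U_j=\mathrm{Rel}(\eta_j)\setminus V_j$. By (3), $U_j$ contains a deep point and $|U_j|\le k/v^2$.
3. Form $V_{j+1}$ from $V_j$ by adding $U_j$, then the margin of $V_j$, and then all remaining gaps that are not long.

By minimality, $A_{i_j-1}$ lies in $V_j$ and its margin. By (3), the rest of $A_{i_j}$ lies in $V_j\cup U_j$. So the invariant is preserved, and the $\eta_j$ match the resulting exposure. Each stage adds at least $k/v$ points. Hence $r\le v$ and $\sum_j|U_j|\le k/v$.

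*The gain of a stage.* Define
$$\Delta_j=\sum_{t\notin V_j\cup U_j}\log\frac{\mathrm{len}_{V_j}(t)}{\mathrm{len}_{V_j\cup U_j}(t)} .$$
All summands are nonnegative. Every point of $U_j$ lies in a long gap, so
$$\Psi(V_j)-\Psi(V_j\cup U_j)\ge\Delta_j+|U_j|\log(k/u).$$
Consequently,
$$\mathrm{val}\ge\sum_j\Delta_j-\frac kv\log(4u).\tag{4}$$

A deep point of $U_j$ splits its gap $G$ in two. The shorter side has $y$ points, where $k/v\le y\le|G|/2$. At least $y/2$ of them lie outside $U_j$, and each of these contributes at least $\log(|G|/y)$ to $\Delta_j$. By concavity in $y$, and since $|G|\ge k/u$,
$$y\log\frac{|G|}y\ge\min\Big\{\frac kv\log\frac vu,\ \frac k{2u}\Big\}=\frac kv\log\frac vu .$$
As $\log v=u^2$ and $u\ge128$, we obtain
$$\Delta_j\ge\frac k{2v}\log\frac vu\ge\frac{4uk}v\log(4u).\tag{5}$$

*The total gain.* Write $\log^+y=\max\{0,\log y\}$ and $\varphi(y)=y\log^+(uy/k)$, with $\varphi(0)=0$. Consider the potential
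$$\Phi(V)=\sum_{t\notin V}\log^+\frac{u\,\mathrm{len}_V(t)}k=\sum_{\text{gaps }G}\varphi(|G|).$$
We bound its decrease under the three additions in step 3.

- Adding $U_j$ lowers $\Phi$ by at most $\Delta_j+|U_j|\log u$.
- Adding the margin shortens or removes gaps of $V_j\cup U_j$, but splits none. The slope of $\varphi$ on $[0,k]$ is at most $\log(4u)$. By (5), this lowers $\Phi$ by at most $\Delta_j$.
- Adding gaps that are not long leaves $\Phi$ unchanged.

Initially $\Phi(V_1)=k\log u$. At the end, $A_m$ lies in $V_{r+1}$ and its margin, so
$$|V_{r+1}|\ge k/x-4uk/v\ge k/(2x).$$
Since $\Phi(V)\le(k-|V|)\log u$, the total decrease is at least $(k/2x)\log u=2(K+1)k$. Therefore
$$2\sum_j\Delta_j+\frac kv\log u\ge2(K+1)k .$$
With (4), this gives $\mathrm{val}\ge(K+1)k-(2k/v)\log(4u)\ge Kk$. ∎

#### One gate

The functions $\eta_j$ depend on $(\Gamma,Q)$, whereas Lemma C.3 concerns fixed circuits. We bridge this by guessing the $\eta_j$ at random. If the inputs of the gate are ordered by multiplicity, all the guesses together cost only one factor of $s$.

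**Lemma C.5.** *Fix an OR gate $g$ of $C$ and an integer $x\ge2$. Let $\mathcal B$ be the event that $|\mathrm{Rel}(g^*)|>k/x$ while $|\mathrm{Rel}(h^*)|\le k/x^+$ for every input $h$ of $g$. Then $\Pr[\mathcal B]\le s^{-2}2^{o(p)}$.*

*Proof.* Form a random sub-OR of $g$ as follows. Choose $\sigma$ uniformly from $\{1,\dots,\lceil\log s\rceil+1\}$, and keep each input wire independently with probability $2^{-\sigma}$. Draw $k$ such circuits $H_1,\dots,H_k$, independently of each other and of $(\Gamma,Q)$.

Let $\mathcal E$ be the event that, for some $r$, the functions $H_1^*,\dots,H_r^*$ match an exposure of value at least $Kk$. There are at most $k4^{k^2}=2^{o(p)}$ exposures. Conditioning on the $H_j$ and applying Lemma C.3 gives
$$\Pr[\mathcal E]\le2^{o(p)}\big(s^{-3}+2^{-p^{5/4}}\big)\le s^{-3}2^{o(p)}.\tag{6}$$

Now fix $(\Gamma,Q)\in\mathcal B$. Group the input wires $h$ of $g$ according to the function $h^*$. Let $\tau_1,\dots,\tau_m$ be the distinct functions, ordered so that their group sizes satisfy $s\ge n_1\ge\dots\ge n_m\ge1$. Note that $m\le2^{2^k}=p^{o(1)}$. Lemma C.4 provides indices $i_1<\dots<i_r$ and functions $\eta_j$.

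Fix $j$, and write $i=i_{j-1}$ and $i'=i_j$. Suppose that $H_j$ uses the value of $\sigma$ with $2n_{i+1}\le2^\sigma<4n_{i+1}$. The following events are independent.

- Each group $1,\dots,i$ keeps a wire. For each group, this has probability at least $1-e^{-1/4}\ge1/8$.
- Group $i'$ keeps a wire. This has probability at least $1-e^{-n_{i'}2^{-\sigma}}\ge n_{i'}/(8n_{i+1})$.
- Each other group keeps no wire. For each group, this has probability at least $1-n_{i+1}2^{-\sigma}\ge1/2$.

Together they imply $H_j^*=\eta_j$. Hence
$$\Pr[\mathcal E\mid\Gamma,Q]\ge\Big(\frac{8^{-m}}{\lceil\log s\rceil+1}\Big)^{k}\ \prod_{j=1}^r\frac{n_{i_j}}{n_{i_{j-1}+1}} .$$
Since the $n_i$ are nonincreasing, the product is at least $n_{i_r}/n_1\ge1/s$. The first factor is $2^{-o(p)}$. Thus $\Pr[\mathcal E]\ge\Pr[\mathcal B]\,2^{-o(p)}/s$, and (6) completes the proof. ∎

#### Proof of Proposition C.1

Since negations are free, we may assume that all gates are ORs. Negation does not change $\mathrm{Rel}$.

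Put $x_0=2$ and $x_{j+1}=x_j^+$. Apply Lemma C.5 to each gate of height $j$, with $x=x_{d-j}$. There are at most $s$ gates and $s\ge2^p$, so with probability $1-o(1)$ none of the events $\mathcal B$ occurs. Fix a clean pair $(\Gamma,Q)$ for which none occurs.

Suppose $x_d\le k$. Each input variable depends on at most $1\le k/x_d$ planted links. By induction, a gate of height $j$ depends on at most $k/x_{d-j}$. The output therefore depends on at most $k/2$. But $C^*$ is the AND of all $k$ variables, a contradiction. Hence $k<x_d$.

Finally, let $\gamma=8K+9$, so that $x_{j+1}\le2^{2^{\gamma x_j}}$. The numbers $y_j=2\gamma x_j$ satisfy $y_{j+1}\le2^{2^{y_j}}$. Therefore
$$\log^*k\le2d+\log^*(4\gamma)\le2d+\log^*\frac{\log s}p+O(1).$$
This proves Proposition C.1, and with it Theorem 3.3. ∎

### C.4 Proofs of Corollaries 3.4 and 3.5

*Proof of Corollary 3.4.* Let
$$p=\min\{\lfloor(P-1)/2\rfloor,\lfloor(\log N)/2\rfloor\},\qquad T'=\min\{T-1,p\}.$$
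Then $p=\Theta(P)$ and $T'=\Theta(T)$. By Proposition 3.2, $\mathrm{Chain}_{p,T'}\in\mathtt{sMDM}[T,P]$, with any unused cells left masked.

For $s=\mathrm{poly}(N)$, we have $(\log s)/p=O((\log N)/P)$. By Theorem 3.3, polynomial-size circuits for this language have depth at least
$$\frac12\Big(\log^*T-\log^*\frac{\log N}P\Big)-O(1).$$
By (C1), every MDM with polynomial output space needs $\Omega(D(T,P))$ steps. If $D(T,P)$ is unbounded, the language lies outside $\mathsf{AC}^0$. If it is bounded, the circuits of §C.1 place all of $\mathtt{sMDM}[T,P]$ in $\mathsf{AC}^0$. ∎

*Proof of Corollary 3.5.* Take $\mathrm{Single}_{2p}$ with $p=\lfloor(\log N)/4\rfloor$. Proposition 3.2 gives the MDM.

By Theorem 3.3, constant-depth circuits of size $s$ for this language satisfy
$$\log^*\frac{\log s}{p}\ge\log^*N-O(1).$$
Hence $\log s\ge p\log^{(j)}N$ for some constant $j$ and all large $N$, so the language is outside $\mathsf{AC}^0$. By (C2), a fixed-order decoder that writes $P'\le N$ symbols yields such circuits with $\log s=O(P'+\log N)$. It follows that $P'=\Omega(\log N\cdot\log^{(j)}N)$. ∎
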